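# Critical exponents for augmented Lagrangian methods with inconsistent cone constraints in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We apply the doubly augmented Lagrangian method of Iusem and Gárciga Otero, whose penalty is the $s$-th power of the norm of a uniformly convex and uniformly smooth Banach space $B$, to differentiable convex problems with an inconsistent cone constraint. Assuming that the least violation is attained and that the dual objective is finite at some dual feasible point, we ask whether weighted averages of the iterates asymptotically minimize the objective among the points of least violation. For the exact method this is always so when $s\le2$. It holds for all such problems, primal regularizations and parameters if and only if $s\le3$ when $B$ is a Hilbert space of dimension at least two, $s\le1+\min\{p,2\}$ when $B=\ell_p^n$ with $n\ge2$, and $s\le2+\alpha_p$ when $B$ is an infinite dimensional $\mathcal L^p$ space. Here $\alpha_p$ is the symmetry coefficient of the Bregman distance of $|t|^p$. With constant relative errors, and regularization parameters bounded away from zero, the condition is $s<2$.

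**Keywords:** Augmented Lagrangian, infeasible problems, Bregman distances, inexact solutions.
**Mathematics Subject Classification:** 90C25, 90C48, 46B20.

## 1 Introduction

Consider the convex problem

$$(P)\qquad \min\ g(x)\quad\text{s.t. } G(x)\precsim0,$$

where $g:B_0\to\mathbb R$, $G:B_0\to B$, $B_0$ and $B$ are real reflexive Banach spaces, and $z\precsim z'$ means that $z'-z$ lies in a closed convex cone $K\subset B$. Extending the methods of [13] for $\mathbb R^n$ and [4] for $\mathcal L^p$, Iusem and Gárciga Otero [8] introduced the augmented Lagrangian

$$\bar L(x,y,\lambda)=g(x)+\frac{\lambda}{s}\,d\big(h'(y)+\lambda^{-1}G(x),-K\big)^s, \tag{1}$$

where $s>1$, $r=s/(s-1)$ and $h=\frac1r\|\cdot\|_{B^*}^r$. Their method adds to (1) a Bregman regularization of the primal variable, and admits relative errors of the kind proposed in [14]. If $B$ is uniformly convex and uniformly smooth and $(P)$ has KKT-pairs, then all weak accumulation points of the iterates are optimal, whatever the value of $s$ ([8], Theorem 6). For recent work on penalties of high order, see [10].

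We ask whether $s$ can still be chosen freely when $(P)$ has no feasible point. In this situation one would like to solve the *closest feasible problem*, which consists of minimizing $g$ over the minimizers of $d(G(\cdot),-K)$. The classical method, with quadratic penalty, does so. This was proved for quadratic programs in [6], and studied for convex programs in [7]. The most general results known to us are those of [2], which cover Hilbert spaces and summable errors. Variants with priorities among the constraints appear in [1] and [16]. In all these references the penalty is quadratic, so that $h'$ is linear.

Our first goal is to determine which exponents retain this property. As is usual for nonquadratic multiplier methods (e.g. [15], [17]), we study weighted averages of the primal iterates. We assume that the data are differentiable, that the least violation is attained, and that the dual objective is finite at some dual feasible point. We call $s$ *safe* for $B$ if the averages generated by the exact method asymptotically solve the closest feasible problem, for every such problem and every choice of primal regularization, parameters and initial point allowed in [8]. We prove the following.

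| Space $B$ | Safe exponents |
|---|---|
| uniformly convex and uniformly smooth | at least all $s\le2$ |
| Hilbert, of dimension at least 2 | exactly $s\le3$ |
| $\ell_p^n$, $2\le n<\infty$ | exactly $s\le1+\min\{p,2\}$ |
| $\mathcal L^p$, infinite dimensional | exactly $s\le2+\alpha_p$ |

The number $\alpha_p$ is the symmetry coefficient, in the sense of [3], of the function $|t|^p$. For instance, the critical exponent is $3$ in $\ell_4^n$ for all $n\ge2$, but it is $4-\sqrt3$ in $\ell_4$. In the second and third cases of the table, beyond the critical exponent the iterates themselves can converge to a wrong point, in a problem with two variables and two inequalities.

Our second goal is to treat relative errors. We prove that Algorithm II of [8], with parameters bounded away from zero, solves the closest feasible problem in the averaged sense when $s<2$, in every uniformly convex and uniformly smooth space. For $s\ge2$, which includes the quadratic penalty, it can fail with any positive tolerance.

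## 2 Preliminary results

From now on $B\neq\{0\}$ is uniformly convex and uniformly smooth, $1<p<\infty$, and $\psi=\frac1s\|\cdot\|_B^s$. The derivative $\psi'$ is the inverse of $h'$. It is positively homogeneous of degree $s-1$, and satisfies $\|\psi'(u)\|=\|u\|^{s-1}$ and $\langle\psi'(u),u\rangle=\|u\|^s$. For a differentiable function $F$ we write

$$D_F(a,b)=F(a)-F(b)-\langle F'(b),a-b\rangle .$$

By conjugacy, $D_h(\psi'(u),\psi'(u'))=D_\psi(u',u)$. Given $v\in B\setminus\{0\}$, put

$$V(w)=D_\psi(v+w,v),\qquad \tilde V(w)=D_\psi(v,v+w). \tag{2}$$

The function $V$ is convex, grows superlinearly, and satisfies $\langle V'(w),w\rangle=V(w)+\tilde V(w)$. Since $\psi$ is totally convex [5], $V$ is bounded away from zero outside each neighborhood of $0$. For $\alpha\in[0,1]$ we consider the following property.

S($\alpha$): For each $v\ne0$ there exists $C$ such that $\tilde V(w)\ge\alpha V(w)-CV(w)^{3/2}$ for all $w\in B$.

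It suffices to check this inequality for small $w$, because elsewhere its right hand side is negative for large $C$. Property S(0) always holds.

**Proposition 1.** *Under S($\alpha$), for all $w\in B$ and $t\in(0,1]$,*

$$V(tw)\le t^{1+\alpha}\exp\big(2C(1-t)V(w)^{1/2}\big)V(w).$$

**Proof.** Let $w\ne0$. Since $V(tw)\le tV(w)$, we have

$$\frac{d}{dt}\log V(tw)\ge\frac{1+\alpha-CV(tw)^{1/2}}{t}\ge\frac{1+\alpha}{t}-Ct^{-1/2}V(w)^{1/2}.$$

Integrate from $t$ to $1$, and use $1-\sqrt t\le1-t$. □

Let $\varphi_p(t)=|t|^p/p$, and define

$$V_p(t)=D_{\varphi_p}(1+t,1),\qquad \tilde V_p(t)=D_{\varphi_p}(1,1+t),\qquad \alpha_p=\inf_{t\ne0}\frac{\tilde V_p(t)}{V_p(t)}. \tag{3}$$

The quotient is continuous and positive. It tends to $1$ as $t\to0$ and to $p-1$ as $|t|\to\infty$. Hence it is bounded, and $0<\alpha_p\le\min\{1,p-1\}$. The last inequality is strict for $p\ne2$: for $p>2$ take $t=-1$, and for $p<2$ note that

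$$\tilde V_p(t)-(p-1)V_p(t)=1-\varphi_p'(1+t)+(p-1)t\to-\infty\quad\text{as }t\to-\infty .$$

One has $\alpha_2=1$ and $\alpha_4=2-\sqrt3$. These constants are studied in [3], [9] and [12].

**Proposition 2.** *For every $s>1$, property S($\alpha$) holds*

*i) with $\alpha=\alpha_p$, if $B$ is an $\mathcal L^p$ space, and hence with $\alpha=1$ if $B$ is a Hilbert space;*

*ii) with $\alpha=\min\{1,p-1\}$, if $B=\ell_p^n$.*

**Proof.** By homogeneity we may assume that $\|v\|=1$. All estimates refer to $w\to0$. Let $P=\frac1p\|\cdot\|^p$ and

$$U=D_P(v+w,v),\qquad \tilde U=D_P(v,v+w),\qquad I=\langle P'(v),w\rangle .$$

On $\{v\ne0\}$ consider the function $t=w/v$ and the probability measure $\pi$ with density $|v|^p$. Writing $Z=\frac1p\int_{\{v=0\}}|w|^p$, we have

$$U=\int V_p(t)\,d\pi+Z,\qquad \tilde U=\int\tilde V_p(t)\,d\pi+(p-1)Z,\qquad I=\int t\,d\pi .$$

Thus $\tilde U=O(U)$. Jensen's inequality gives $V_p(I)\le U$, so that $I=O(U^{1/2})$ and $\frac{p-1}2I^2\le U+O(U^{3/2})$.

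Now $\psi=\Phi\circ P$, where $\Phi$ is smooth near $P(v)$, with $\Phi'(P(v))=1$ and $\Phi''(P(v))=s-p$. Also $P(v+w)-P(v)=I+U$. The identity $D_\psi(a,b)=\Phi'(P(b))D_P(a,b)+D_\Phi(P(a),P(b))$ yields

$$V(w)=U+\tfrac{s-p}2I^2+O(U^{3/2}),\qquad \tilde V(w)=\tilde U+\tfrac{s-p}2I^2+O(U^{3/2}).$$

Since $p-s<p-1$, it follows that $U=O(V(w))$. It remains to prove that

$$\tilde U-\alpha U\ge\tfrac12(1-\alpha)(p-s)I^2-O(U^{3/2}). \tag{4}$$

In both cases $\alpha\le p-1$, so the contribution of $Z$ to the left hand side is nonnegative.

For (i), we have $\tilde V_p-\alpha V_p\ge0$, which proves (4) if $s\ge p$ or $\alpha=1$. Otherwise, since $V_p(t)$ and $\tilde V_p(t)$ both equal $\frac{p-1}2t^2+O(|t|^3)$, there exists $\eta>0$ such that

$$\tilde V_p(t)-\alpha V_p(t)\ge\tfrac12(1-\alpha)(p-s)t^2\qquad(|t|\le\eta).$$

Hence $\tilde U-\alpha U\ge\frac12(1-\alpha)(p-s)I_1^2$, where $I_1=\int_{\{|t|\le\eta\}}t\,d\pi$. As $V_p(t)/|t|$ is bounded away from zero for $|t|>\eta$, we have $I-I_1=O(U)$, and (4) follows.

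For (ii), $\pi$ has finite support, so that $t=O(U^{1/2})$ uniformly. Therefore

$$\tilde U-\alpha U\ge\tfrac12(1-\alpha)(p-1)\int t^2\,d\pi-O(U^{3/2}),$$

which implies (4). □

## 3 Problems with inconsistent cone constraints

### 3.1 The closest feasible problem

Let $K^*$ be the positive dual cone of $K$, and let $L(x,y)=g(x)+\langle y,G(x)\rangle$. We assume throughout that:

(A1) $g$ is convex and $G$ is $K$-convex, i.e. convex with respect to $\precsim$.

(A2) $g$ and $G$ are Fréchet differentiable.

(A3) $\delta=\inf_x d(G(x),-K)$ is positive and attained.

(A4) $L(\cdot,\hat y)$ is bounded below for some $\hat y\in K^*$.

Condition (A4) holds, for instance, if $g$ is bounded below. By (A1) and (A3), the set $G(B_0)+K$ is convex and has a unique element $v$ of least norm. We have $\|v\|=\delta$ and

$$\langle\psi'(v),a-v\rangle\ge0\qquad\text{for all }a\in G(B_0)+K. \tag{5}$$

We use this $v$ in (2). A point $x$ minimizes the violation if and only if $G(x)\precsim v$, so the closest feasible problem is

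$$(P_v)\qquad\min\ g(x)\quad\text{s.t. }G(x)\precsim v .$$

Denote its optimal value by $g^*$. We say that $\{\bar x^k\}$ is *minimizing* for $(P_v)$ if

$$d(G(\bar x^k)-v,-K)\to0\qquad\text{and}\qquad\limsup_k g(\bar x^k)\le g^*.$$

Both functions involved are convex and continuous, so all weak accumulation points of such a sequence solve $(P_v)$.

### 3.2 The method and its averages

As in [8], the primal regularizing function $f:B_0\to\mathbb R$ is strictly convex and Fréchet differentiable, and satisfies:

H1: Each function $D_f(x,\cdot)$ has bounded level sets.

H2: $\inf\{D_f(x',x):x\in X,\ \|x'-x\|=t\}>0$ for every bounded set $X$ and every $t>0$.

H3: $f'$ is uniformly continuous on bounded sets.

H4: $f'$ is surjective.

We fix a bounded sequence $\{\lambda_k\}\subset\mathbb R_{++}$, and put $c_k=1/\lambda_k$ and $\tau_k=1+c_1+\dots+c_k$, with $\tau_0=1$. Denoting by $P_{-K}$ the metric projection onto $-K$, let

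$$Q(x,y,\lambda)=\psi'\big(M-P_{-K}(M)\big),\qquad\text{where } M=h'(y)+\lambda^{-1}G(x).$$

**Algorithm II of [8].**

1. Choose $(x^0,y^0)\in B_0\times K^*$ and $\sigma\in[0,1)$.

2. For $k\ge1$, find $\tilde x^k\in B_0$ such that the pair $(x^k,y^k)$ given by

$$y^k=Q(\tilde x^k,y^{k-1},\lambda_k),\qquad f'(x^k)=f'(x^{k-1})-c_kL'_x(\tilde x^k,y^k) \tag{6}$$

satisfies

$$D_f(\tilde x^k,x^k)\le\sigma\big[D_f(\tilde x^k,x^{k-1})+D_h(y^k,y^{k-1})\big]. \tag{7}$$

We omit the stopping test, which can only be met at a solution of $(P)$. For $\sigma=0$ we get the *exact method*, where $x^k=\tilde x^k$ is the unique minimizer of $\bar L(\cdot,y^{k-1},\lambda_k)+\lambda_kD_f(\cdot,x^{k-1})$ ([8], Propositions 6 and 7).

Put $u^k=h'(y^k)$. By Lemma 1 of [8], $y^k\in K^*$ and

$$u^k=u^{k-1}+c_ka^k,\quad\text{where}\quad a^k\in G(\tilde x^k)+K,\quad\langle y^k,a^k-G(\tilde x^k)\rangle=0. \tag{8}$$

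Let $w^k=u^k/\tau_k-v$. From (8) and (5),

$$\tau_kw^k-\tau_{k-1}w^{k-1}=c_k(a^k-v),\qquad\langle\psi'(v),\tau_kw^k\rangle\ge\langle\psi'(v),w^0\rangle. \tag{9}$$

Given $\beta\ge0$, we define the weights and averages

$$\theta_k=\tau_k^{-\beta},\qquad\Theta_k=\sum_{i=1}^k\theta_ic_i,\qquad\bar x^k=\frac1{\Theta_k}\sum_{i=1}^k\theta_ic_i\tilde x^i. \tag{10}$$

Computing them requires no knowledge of $v$. By the Abel–Dini theorem, $\Theta_k\to\infty$ when $\beta\le1$.

In the estimates below, $x^*$ is any feasible point of $(P_v)$, $C$ denotes constants independent of $k$, and

$$\gamma_k=g(\tilde x^k)-g(x^*),\qquad D_k=D_f(x^*,x^k),\qquad S_k=\sum_{i=1}^k\theta_ic_i\gamma_i .$$

**Lemma 1.** *For all $k\ge1$,*

$$c_k\gamma_k\le D_{k-1}-D_k+\langle y^k,u^{k-1}+c_kv-u^k\rangle+\sigma D_\psi(u^{k-1},u^k).$$

**Proof.** By (8) and $G(x^*)\precsim v$, we have $\gamma_k+\langle y^k,a^k-v\rangle\le L(\tilde x^k,y^k)-L(x^*,y^k)$. By (6) and convexity of $L(\cdot,y^k)$, the right hand side multiplied by $c_k$ is at most

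$$\langle f'(x^{k-1})-f'(x^k),\tilde x^k-x^*\rangle=D_{k-1}-D_k+D_f(\tilde x^k,x^k)-D_f(\tilde x^k,x^{k-1}).$$

Apply (7) and $D_h(y^k,y^{k-1})=D_\psi(u^{k-1},u^k)$. □

**Lemma 2.** *i) For every $\beta\ge0$, $S_k\ge-C(1+\Theta_k)\big(1+\max_{0\le i\le k}\|w^i\|\big)$.*

*ii) If $\beta\le1$, $w^k\to0$ and $\limsup_kS_k/\Theta_k\le0$ for every $x^*$, then $\{\bar x^k\}$ is minimizing for $(P_v)$.*

**Proof.** Let $\bar a^k=\Theta_k^{-1}\sum_{i=1}^k\theta_ic_ia^i$. Summation by parts in (9) gives

$$\Theta_k(\bar a^k-v)=\theta_k\tau_kw^k+\sum_{i=1}^{k-1}(\theta_i-\theta_{i+1})\tau_iw^i-\theta_1w^0. \tag{11}$$

The coefficients of $w^1,\dots,w^k$ are nonnegative and add up to $\Theta_k+\theta_1$. By (A4) and (8), $\gamma_i\ge-C-\langle\hat y,a^i-v\rangle$, and (i) follows.

For (ii), (11) and $\Theta_k\to\infty$ imply that $\bar a^k\to v$. By (A1), $G(\bar x^k)\precsim\bar a^k$ and $g(\bar x^k)\le g(x^*)+S_k/\Theta_k$. The first relation gives $d(G(\bar x^k)-v,-K)\le\|\bar a^k-v\|$. In the second one, take the upper limit and then the infimum over $x^*$. □

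## 4 Convergence analysis

We begin with an estimate which does not use property S($\alpha$).

**Proposition 3.** *Assume that either $\sigma=0$, or $s<2$ and $\inf_k\lambda_k>0$. Take $\beta=s-1$ and $\kappa=\min\{s-1,1/2\}$. Then*

*i) $S_k+\tau_kV(w^k)\le C(1+\sigma\log\tau_k)$;*

*ii) $V(w^k)\le C\tau_k^{-\kappa}$, and $w^k\to0$.*

**Proof.** Write $N_k=\|u^k\|$ and $\varphi=\varphi_s$. We claim that

$$c_k\gamma_k\le D_{k-1}-D_k+\varphi(N_{k-1}+c_k\delta)-\varphi(N_k)+\varepsilon_k, \tag{12}$$

where $\varepsilon_k=0$ if $\sigma=0$, and $\varepsilon_k=O(\tau_k^{s-2})$ otherwise. For $\sigma=0$, this follows from Lemma 1, convexity of $\psi$ and the triangle inequality.

Let $\sigma>0$. Since $D_\psi(u^{k-1},u^k)\ge D_\varphi(N_{k-1},N_k)$, Lemma 1 gives

$$c_k\gamma_k\le D_{k-1}-D_k+\varphi(N_{k-1})-\varphi(N_k)+c_k\delta\varphi'(N_k)-(1-\sigma)D_\varphi(N_{k-1},N_k).$$

Put $t=c_k\delta/(1-\sigma)$ and $\varepsilon_k=D_\varphi(N_{k-1}+t,N_{k-1})$. The inequality $D_\varphi(N_{k-1}+t,N_k)\ge0$ can be written as

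$$t\varphi'(N_k)-D_\varphi(N_{k-1},N_k)\le t\varphi'(N_{k-1})+\varepsilon_k .$$

Multiplying it by $1-\sigma$ and using convexity of $\varphi$, we obtain (12). By (9), $N_k\ge\delta\tau_k-C$. Since $s<2$ and $\{c_k\}$ is bounded, $\varepsilon_k=O(\tau_k^{s-2})$, and the claim holds.

Now let $E_k=\theta_k\varphi(N_k)-\tau_k\varphi(\delta)$. By homogeneity and convexity of $\varphi$,

$$\theta_k\varphi(N_{k-1}+c_k\delta)=\tau_k\varphi\Big(\frac{N_{k-1}+c_k\delta}{\tau_k}\Big)\le\theta_{k-1}\varphi(N_{k-1})+c_k\varphi(\delta).$$

Multiplying (12) by $\theta_k\le\theta_{k-1}$, we get

$$\theta_kc_k\gamma_k+E_k+\theta_kD_k\le E_{k-1}+\theta_{k-1}D_{k-1}+\theta_k\varepsilon_k .$$

By (9), $E_k=\tau_k[\psi(v+w^k)-\psi(v)]\ge\tau_kV(w^k)-C$. For $\sigma>0$ we have $\theta_k\varepsilon_k=O(c_k/\tau_k)$. Summation proves (i).

For (ii), note that $\Theta_k\le\int_1^{\tau_k}t^{-\kappa}dt\le2\tau_k^{1-\kappa}$. Thus (i) and Lemma 2(i) give

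$$V(w^k)\le C\tau_k^{-\kappa}\big(1+\max_{i\le k}\|w^i\|\big).$$

Apply this at those $k$ for which the maximum equals $\|w^k\|$. Since $V$ grows superlinearly, $\{w^k\}$ is bounded. Hence $V(w^k)\le C\tau_k^{-\kappa}$, which implies that $w^k\to0$. □

Next we present the convergence result for the exact method.

**Theorem 1.** *Assume (A1)–(A4), S($\alpha$) and $s\le2+\alpha$. If $\sigma=0$ and $\max\{0,s-1-\alpha\}\le\beta\le1$, then $\{\bar x^k\}$ is minimizing for $(P_v)$. In particular, if $\{x^k\}$ converges weakly, then its limit solves $(P_v)$.*

**Proof.** Let $t_k=\tau_{k-1}/\tau_k$. We have $y^k=\tau_k^{s-1}[\psi'(v)+V'(w^k)]$. By (5), (9) and convexity of $V$,

$$-c_k\langle y^k,a^k-v\rangle\le\tau_k^s\langle V'(w^k),t_kw^{k-1}-w^k\rangle\le\tau_k^s\big[V(t_kw^{k-1})-V(w^k)\big].$$

Propositions 1 and 3(ii) give $V(t_kw^{k-1})\le(1+\epsilon_k)t_k^{1+\alpha}V(w^{k-1})$, with

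$$0\le\epsilon_k\le C(1-t_k)\tau_{k-1}^{-\kappa/2}\le\frac{2C}\kappa\big(\tau_{k-1}^{-\kappa/2}-\tau_k^{-\kappa/2}\big).$$

Thus $\sum_k\epsilon_k<\infty$. Put $F_k=\tau_k^{s-\beta}V(w^k)$. Since $s-\beta\le1+\alpha$, Lemma 1 multiplied by $\theta_k$ yields

$$\theta_kc_k\gamma_k+F_k+\theta_kD_k\le(1+\epsilon_k)F_{k-1}+\theta_{k-1}D_{k-1},$$

and therefore

$$S_k+F_k\le C+\sum_{i=1}^k\epsilon_iF_{i-1}. \tag{13}$$

By Lemma 2(i) and Proposition 3(ii), $S_k\ge-C(1+\Theta_k)$. The discrete Gronwall inequality applied to (13) gives $F_k\le C(1+\Theta_k)$. Substituting this bound in (13), we get

$$S_k\le C+C\sum_{i=1}^k\epsilon_i(1+\Theta_i)=o(\Theta_k).$$

Lemma 2(ii) proves the first statement. The second one holds because a weak limit of $\{x^k\}$ is also the weak limit of $\{\bar x^k\}$. □

For the inexact method we have the following result.

**Theorem 2.** *Assume (A1)–(A4), $s<2$ and $\inf_k\lambda_k>0$, and take $\beta=s-1$. For every $\sigma\in[0,1)$, $\{\bar x^k\}$ is minimizing for $(P_v)$. Moreover, $g(\bar x^k)\le g(x^*)+O(k^{s-2}\log k)$ for each feasible point $x^*$ of $(P_v)$.*

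**Proof.** Here $\tau_k$ is of order $k$, and $\Theta_k$ is of order $k^{2-s}$. Apply Proposition 3, Lemma 2(ii) and the inequality $g(\bar x^k)\le g(x^*)+S_k/\Theta_k$. □

## 5 Sharpness of the exponents

In the three examples of this section $g$ is nonnegative and vanishes at a feasible point of $(P_v)$. Thus (A4) holds, $g^*=0$, and $(P_v)$ even has a KKT-pair, with zero multiplier.

### 5.1 Convergence to a wrong point

**Theorem 3.** *Let $B$ be an $\mathcal L^p$ space of dimension at least two, let $K$ be its nonnegative cone, and let $s>1+\min\{p,2\}$. Take $B_0=\mathbb R^2$ and $f=\frac12\|\cdot\|_2^2$. There exists a problem satisfying (A1)–(A4), with $g^*=0$, such that for every bounded $\{\lambda_k\}$ and a suitable initial point, the primal iterates of the exact method converge and $g\ge2$ on their closed convex hull.*

**Proof.** Let $\mu=\min\{p,2\}$, and identify $\ell_p^2$ with the span of two nonnegative unit functions with disjoint supports. If $p\le2$, take $v=(1,0)$ and $e=(0,1)$. If $p>2$, take $v=2^{-1/p}(1,1)$ and $e=2^{-1/p}(1,-1)$. Direct computation, using $s>\mu$, shows that $\langle\psi'(v+te),v\rangle$ has a positive lower bound for $t\in\mathbb R$. It also shows that

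$$\eta(t)=\frac{\langle\psi'(v+te),e\rangle}{\langle\psi'(v+te),v\rangle}$$

has the sign of $t$, and lies between two positive multiples of $t^{\mu-1}$ on $[0,1]$.

For $b\in(1,\mu)$ let $\nu=(\mu-1)/(b-1)>1$. Fix $b$ so close to $\mu$ that $b\nu<s-1$. For $x=(\xi,z)$ put $N(x)=(|\xi|^b+|z|^b)^{1/b}$ and

$$H(x)=N(x)+\tfrac12(1-N(x))_+^2-z+\tfrac12(z-3)_+^2 .$$

The function $t+\frac12(1-t)_+^2$ is convex and nondecreasing on $\mathbb R_+$, with zero derivative at $0$. Hence $H$ is convex and continuously differentiable. It is nonnegative, and vanishes exactly on $\{0\}\times[1,3]$. Define

$$g(x)=\tfrac12(z-1)^2,\qquad G(x)=(1+H(x))v-\xi e .$$

Since $\psi'(v)\in K^*$ has norm one, $d(G(x),-K)\ge\langle\psi'(v),G(x)\rangle=1+H(x)$. Thus $\delta=1$, the feasible set of $(P_v)$ is $\{0\}\times[1,3]$, and its solution is $(0,1)$.

Start from $x^0=(1/4,3)$ and $y^0=\psi'(T_0v+e)$, with $T_0$ large. The constants below are independent of $T_0$. We first run the method with the cone $\mathbb R_+v$ in place of $K$. For $T>0$, the projection of $Tv+\omega e$ onto $-\mathbb R_+v$ is zero. Therefore $u^k=T_kv+\omega_ke$, where $\omega_0=1$ and

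$$T_k=T_{k-1}+c_k(1+H(x^k)),\qquad\omega_k=\omega_{k-1}-c_k\xi_k .$$

With $Y_k=\langle y^k,v\rangle\ge T_k^{s-1}/C$ and $\eta_k=\eta(\omega_k/T_k)$, equation (6) reads

$$\xi_k-\xi_{k-1}=c_kY_k\big[\eta_k-\partial_\xi H(x^k)\big], \tag{14}$$

$$z_k-z_{k-1}=-c_k\big[z_k-1+Y_k\partial_zH(x^k)\big]. \tag{15}$$

Fix $\varepsilon>0$ such that $\eta(t)\ge\varepsilon^{b-1}(2t)^{\mu-1}$ on $[0,1]$. We prove by induction that

$$\tfrac12\le\omega_k\le1,\qquad\varepsilon T_k^{-\nu}\le\xi_k\le1,\qquad3\le z_k\le4. \tag{16}$$

This holds for $k=0$. Assume it up to $k-1$.

If $\xi_k<0$, then $\eta_k>0$, and (14) gives $\xi_k>\xi_{k-1}$, which is absurd. So $\xi_k\ge0$, $\omega_k\le1$ and $\eta_k\le CT_k^{1-\mu}$. Since $\partial_zH\le0$ for $z<1$ and $\partial_zH>0$ for $z>4$, (15) gives $1\le z_k\le4$. Consequently $\partial_\xi H(x^k)=(\xi_k/N(x^k))^{b-1}$. If $\xi_k>1$, this number is at least $5^{1-b}>\eta_k$, contradicting (14). Thus $\xi_k\le1$, and

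$$(\xi_k/5)^{b-1}\le\partial_\xi H(x^k)\le\xi_k^{b-1}. \tag{17}$$

If $\partial_\xi H(x^k)\le2\eta_k$, then $\xi_k\le CT_k^{-\nu}$. Otherwise, (14) and (17) give $\xi_{k-1}-\xi_k\ge c_kY_k\xi_k/10\ge c_k\xi_k$. Since $\{c_k\}$ is bounded away from zero, in both cases

$$c_k\xi_k+\xi_k-\xi_{k-1}\le Cc_kT_k^{-\nu}.$$

The same inequality holds at the previous steps, and $c_i\le T_i-T_{i-1}$. Hence

$$\sum_{i=1}^kc_i\xi_i\le\tfrac14+CT_0^{1-\nu}\le\tfrac12, \tag{18}$$

so that $\omega_k\ge1/2$. Now either $\xi_k\ge\xi_{k-1}$, or $\xi_k^{b-1}\ge\eta_k$ by (14) and (17). In both cases $\xi_k\ge\varepsilon T_k^{-\nu}$. Finally, if $z_k\le3$, then

$$-Y_k\partial_zH(x^k)=Y_k\big[1-(z_k/N(x^k))^{b-1}\big]\ge Y_k\xi_k^b/C\ge T_k^{s-1-b\nu}/C\ge3,$$

and (15) gives $z_k>z_{k-1}\ge3$, a contradiction. This proves (16).

By (16), $u^k\ge0$, so its projection onto $-K$ vanishes too. Hence the same sequence satisfies (6) for the nonnegative cone $K$.

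By (18), $\xi_k\to0$. Given $\epsilon>0$, it follows from (15) that, for large $k$, $z_k>3+\epsilon$ implies $z_k\le z_{k-1}-2c_k$. Therefore $x^k\to(0,3)$. All iterates lie in the half-plane $z\ge3$, where $g\ge2$. □

### 5.2 Infinite dimensional $\mathcal L^p$ spaces

In infinite dimension, a vector $w$ can be small in norm while $w/v$ stays, on most of its support, close to a point where the quotient in (3) is nearly minimal. We construct a trajectory which maintains this situation by moving from one group of coordinates to the next.

**Theorem 4.** *Let $B$ be an infinite dimensional $\mathcal L^p$ space, and let $s>2+\alpha_p$. Take $B_0=\ell_2$ and $K=\{0\}$. There exist a quadratic $g$ and an affine $G$ satisfying (A1)–(A4), with $g^*=0$, a function $f$ satisfying H1–H4, a bounded sequence $\{\lambda_k\}$ and an initial point, such that $g=1/2$ on the convex hull of the primal iterates of the exact method.*

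**Proof.** *Step 1: a profile.* Since $tV_p'(t)=V_p(t)+\tilde V_p(t)$, there exists $t_*\ne0$ with $t_*V_p'(t_*)<(s-1)V_p(t_*)$. For small $\varepsilon>0$, the same inequality holds for the strictly convex function

$$W(t)=V_p(t)+\varepsilon^{-1}V_p(-\varepsilon t).$$

Approximating $t_*\mathbf 1_{(0,1)}$ boundedly, we find a nonzero smooth function $\chi$ on $\mathbb R$, with compact support in $(0,1)$, such that

$$1\le\mu_0:=\frac{\int\chi W'(\chi)}{\int W(\chi)}<s-1 .$$

Fix $\mu$ with $\mu_0<\mu<\min\{s-1,\mu_0+1\}$, and put

$$\Lambda=\int\big[\mu W(\chi)-\chi W'(\chi)\big],\qquad\Gamma(t)=\int W'(\chi(\omega))\chi(\omega+t)\,d\omega .$$

Then $0<\Lambda<\Gamma(0)$. The function $\Gamma$ is smooth, vanishes for $|t|\ge1$, and satisfies

$$\Gamma(0)-\Gamma(t)=\int D_W\big(\chi(\omega+t),\chi(\omega)\big)\,d\omega .$$

The right hand side is positive for $t\ne0$. For small $t$ it is at least a positive multiple of $t^2$, as one sees by integrating over an interval where $\chi'\ne0$ and $|\chi|$ is small. Hence $\Gamma'(0)=0$, and $\Gamma''<0$ on some interval $[-t_0,t_0]$.

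*Step 2: discretization.* For $\vartheta,\Delta\in(0,1)$ let $\rho=e^{\vartheta\Delta}$ and $q=\rho^{s-\mu}$. Note that $q>\rho>1$. Define

$$n(t)=\sum_{j\in\mathbb Z}\rho^{-\mu j}W'(\chi(j\Delta))\big[\rho^{-1}\chi(j\Delta+t+\Delta)-\chi(j\Delta+t)\big],\qquad\phi=\frac{\Delta\,n(\Delta/2)}{1-q^{-1}} .$$

Then $n(t)=0$ for $|t|\ge2$. For an integer $l\ne0$, put

$$\mathcal G(l)=\begin{cases}\sum_{i=1}^{l}q^i\Delta\,[n(\Delta/2)-n(i\Delta)]&\text{if }l>0,\\[2pt]\sum_{i=l+1}^{0}q^i\Delta\,[n(i\Delta)-n(\Delta/2)]&\text{if }l<0.\end{cases}$$

We claim that $\vartheta$ and $\Delta$ can be chosen so that

$$\phi>0,\qquad\inf_{l\ne0}\frac{\mathcal G(l)}{1+q^l}>0. \tag{19}$$

As $\Delta\to0$, the Riemann sums $n$ converge uniformly, together with their first derivatives, to

$$n_\vartheta(t)=\int e^{-\mu\vartheta\omega}W'(\chi(\omega))(\chi'-\vartheta\chi)(\omega+t)\,d\omega .$$

As $\vartheta\to0$, $n_\vartheta\to\Gamma'$ in the same sense, and integration by parts gives $n_\vartheta(0)=\vartheta\Lambda+o(\vartheta)$. Taking limits in this order, we get $\phi\to\Lambda/(s-\mu)\in(0,\Gamma(0))$. We choose first $\vartheta$ and then $\Delta$ small, and distinguish four cases.

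a) If $0<|l|\Delta\le t_0$, all terms of $\mathcal G(l)$ are positive, because $n$ is strictly decreasing on $[-t_0,t_0]$.

b) If $t_0\le|l|\Delta\le3$, then $\mathcal G(l)$ is uniformly close to $\Gamma(0)-\Gamma(l\Delta)$, and hence positive.

c) If $l\Delta>3$, the additional terms are $q^i\Delta\,n(\Delta/2)>0$. Moreover, $\mathcal G(l)/q^l\to\phi$ as $l\to\infty$.

d) If $l\Delta<-3$, then $\mathcal G(l)\ge\sum_{i\le0}q^i\Delta\,n(i\Delta)-\phi$. This bound is independent of $l$, and close to $\Gamma(0)-\Lambda/(s-\mu)>0$.

This proves (19). The parameters remain fixed from now on.

*Step 3: the dual trajectory.* Choose nonnegative functions $v_j,v_j'\in B$ $(j\ge0)$, with pairwise disjoint supports, such that

$$\|v_j\|^p=\varepsilon\|v_j'\|^p=m\Delta\rho^{-\mu j},$$

where $m>0$ is chosen so that $v=\sum_j(v_j+v_j')$ has norm one. Define

$$\hat w^k=\sum_{j\ge0}\chi((j-k)\Delta)(v_j-\varepsilon v_j'),\qquad u^k=\rho^k(v+\hat w^k),\qquad y^k=\psi'(u^k),$$

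$$c_k=\rho^k-\rho^{k-1},\qquad a^k=\frac{u^k-u^{k-1}}{c_k}=v+\frac{\hat w^k-\rho^{-1}\hat w^{k-1}}{1-\rho^{-1}} .$$

Then $\hat w^k\to0$ and $\langle\psi'(v),a^k-v\rangle=0$. Since $W'(t)=\varphi_p'(1+t)-\varphi_p'(1-\varepsilon t)$, we have

$$\langle y^i,v_j-\varepsilon v_j'\rangle=\rho^{(s-1)i}\|v+\hat w^i\|^{s-p}\,m\Delta\rho^{-\mu j}\,W'\big(\chi((j-i)\Delta)\big).$$

Consequently

$$M_{ik}:=-c_i\langle y^i,a^k-v\rangle=m\|v+\hat w^i\|^{s-p}q^i\Delta\,n((i-k)\Delta). \tag{20}$$

In particular, $M_{ik}=0$ for $|i-k|\ge2/\Delta$.

*Step 4: the problem.* We index the iterates, and the unit vectors $e_k$ of $\ell_2$, by $k\ge k_0$, with $k_0$ large. Put

$$x^k=q^{k/2}e_k,\qquad b=\sum_kq^{-k/2}e_k,\qquad Ae_k=q^{-k/2}(a^k-v).$$

The operator $A:\ell_2\to B$ is bounded, because $\sum_k\|Ae_k\|^2<\infty$. Let $g(x)=\frac12\langle b,x\rangle^2$ and $G(x)=v+Ax$. Since $\langle\psi'(v),Ax\rangle=0$, the least violation is attained at $x=0$, and $g^*=0$. On the other hand, $\langle b,x^k\rangle=1$ and $G(x^k)=a^k$ for all $k$. In view of (6), with $\lambda_k=1/c_k$, it remains to find $f$ satisfying H1–H4 such that

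$$f'(x^k)=\pi_k:=-\sum_{i=k_0+1}^kc_i(b+A^*y^i)\qquad(k\ge k_0). \tag{21}$$

*Step 5: the regularizing function.* Consider the affine functions $\ell_j(x)=\langle\pi_j,x\rangle+\rho^j-m\phi q^j$. For $i>k_0$,

$$\ell_i(x^k)-\ell_{i-1}(x^k)=M_{ik}-mq^i\Delta\,n(\Delta/2).$$

By (20), for $j\ne k$ we get

$$\ell_k(x^k)-\ell_j(x^k)=mq^k\big[\mathcal G(j-k)+o(1)\big].$$

The error tends to zero as $k_0\to\infty$, uniformly in $j$ and $k$, because $\|v+\hat w^i\|\to1$ and only indices with $|i-k|<2/\Delta$ contribute to it. By (19), we can fix $k_0$ and $\zeta>0$ so that this difference is at least $\zeta(q^j+q^k)$. The functions $\tilde\ell_j(x)=\ell_j(x)-\zeta\langle x^j,x\rangle$ then satisfy

$$\tilde\ell_k(x^k)-\tilde\ell_j(x^k)\ge\zeta\qquad(j\ne k). \tag{22}$$

The $k$-th coordinate of $c_iA^*y^i$ is $-q^{-k/2}M_{ik}$, so $\|c_iA^*y^i\|=O(q^{i/2})$. Thus $\|\pi_j\|+\|x^j\|=O(\rho^j+q^{j/2})$. Since $q>\rho$ and $\phi>0$, it follows that $\tilde\ell_j\to-\infty$ uniformly on bounded sets.

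We smooth the maximum of these functions as in [11], setting

$$f(x)=\frac\zeta2\|x\|^2+\max_\omega\Big\{\sum_j\omega_j\tilde\ell_j(x)-\frac\zeta2\sum_j\omega_j^2\Big\},$$

where $\omega$ ranges over the finitely supported probability vectors. The maximizer is $\omega_j(x)=(\tilde\ell_j(x)-t)_+/\zeta$, with $t$ determined by $\sum_j\omega_j(x)=1$. In particular, $\omega_j(x)=0$ whenever $\tilde\ell_j(x)\le\max_i\tilde\ell_i(x)-\zeta$.

On each ball, therefore, only finitely many indices occur, and $\omega(x)$ is the Euclidean projection of an affine function of $x$ onto a simplex. Hence

$$f'(x)=\zeta x+\sum_j\omega_j(x)(\pi_j-\zeta x^j)$$

is Lipschitz continuous on bounded sets, which gives H3. Strong convexity of $f$ gives H1, H2 and H4. Finally, $\omega_k(x^k)=1$ by (22), and (21) follows. □

### 5.3 Relative errors

**Proposition 4.** *Let $s\ge2$ and $\sigma\in(0,1)$. For every $B$ there exist a problem satisfying (A1)–(A4), with $B_0=\mathbb R$, and a run of Algorithm II with $f(x)=x^2/2$ and $\lambda_k=1$, such that no accumulation point of $\{x^k\}$, of $\{\tilde x^k\}$, or of $\{\bar x^k\}$ with $\beta\in[0,1]$, solves $(P_v)$.*

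**Proof.** Take $K=\{0\}$ and $G\equiv v$, with $\|v\|=1$. Let $g(x)=x^2/2$ for $x\ge0$ and $g(x)=x^2$ for $x<0$. The solution of $(P_v)$ is $0$. Starting from $y^0=0$, we get $u^k=kv$. Since $\varphi_s''$ is nondecreasing on $\mathbb R_+$,

$$D_h(y^k,y^{k-1})=D_{\varphi_s}(k-1,k)\ge D_{\varphi_s}(0,1)\ge\tfrac12 .$$

Put $a=\sqrt\sigma/4$ and $x^0=3a$. Take $(\tilde x^k,x^k)=(2a,a)$ for odd $k$, and $(\tilde x^k,x^k)=(-a,3a)$ for even $k$. Then (6) holds. So does (7), because $D_f(\tilde x^k,x^k)\le8a^2=\sigma/2$. The averages converge to $a/2$. □

### 5.4 The critical exponents

We now make precise the term used in the introduction. An exponent $s>1$ is *safe* for $B$ if the averages (10) of the exact method, with $\beta=1$, are minimizing for $(P_v)$ for every problem satisfying (A1)–(A4), every $f$ satisfying H1–H4, every bounded $\{\lambda_k\}$ and every initial point.

**Theorem 5.** *i) Every $s\le2$ is safe for all uniformly convex and uniformly smooth spaces, and no $s>2$ has this property.*

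*ii) For a Hilbert space of dimension at least two, $s$ is safe if and only if $s\le3$.*

*iii) For $\ell_p^n$ with $2\le n<\infty$, $s$ is safe if and only if $s\le1+\min\{p,2\}$.*

*iv) For an infinite dimensional $\mathcal L^p$ space, $s$ is safe if and only if $s\le2+\alpha_p$.*

**Proof.** Sufficiency follows from Theorem 1, using S(0) for (i) and Proposition 2 for the other items. Necessity in (ii) and (iii) follows from Theorem 3, and in (iv) from Theorem 4. For the last statement in (i), take $B=\ell_p^2$ with $1<p<\min\{2,s-1\}$. □

**Remark.** In Theorems 3 and 4 no sequence of convex combinations of the iterates is minimizing, so a different averaging rule cannot raise the critical exponents. Several constraints with a common exponent, in the format of [8], amount to a single constraint in the $\ell_s$-sum of their spaces. For $n\ge2$ scalar constraints this space is $\ell_s^n$, and item (iii) reduces to $s\le3$.

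We close by comparing these results with earlier ones. The convergence theorem in [8] needs KKT-pairs for $(P)$, and the analyses of infeasible problems in [2], [6] and [7] need a Hilbert norm and $s=2$. Theorems 1 and 2 need none of these hypotheses, nor multipliers for $(P_v)$. On the other hand, they concern averages, while [2] treats the iterates themselves and allows nonsmooth data, so our results do not contain those of that reference. We have not considered Algorithm I of [8], nor constraints with different exponents. Finally, the example in Theorem 4 uses a specially constructed $f$ and has unbounded iterates. We do not know whether the bound $2+\alpha_p$ can be raised, for $p\ne2$, when $f$ is quadratic or the primal iterates are bounded.
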